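\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\An}{\mathcal{A}_n}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ReLU}{ReLU}
\newcommand{\parhead}[1]{\smallskip\noindent\textbf{#1.}\ }

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[SNN: A Short Proof of the Approximation Theorem]{Spectral Neural Networks: A Short Proof of the Approximation Theorem}
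\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Neural networks can replace eigensolvers in spectral methods only if small networks are able to represent the relevant eigenvectors. Li, Sonthalia and Garc\'ia Trillos proved that they are, for proximity graphs on data sampled from a manifold. Their proof rests on spectral convergence rates, a regularity theory built from coupled random walks, and an approximation theorem for networks on manifolds. We give a short proof that uses none of these. Its main step is a convolution identity, which shows that an explicit smoothing of an eigenvector has bounded Laplacian. We recover the same error and probability bounds, with slightly smaller networks.
\end{abstract}

\maketitle

\section{Introduction}

Spectral clustering and manifold learning describe a data set through a few eigenvectors of a graph Laplacian. A Spectral Neural Network (SNN) stores these eigenvectors in the parameters of a network, which can then be evaluated at new points \cite{HaoChen,LSG}. Given data $\X=\{x_1,\dots,x_n\}\subset\R^d$, a profile $\eta$, a length scale $\eps$ and a fixed $a>1$, set
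\[
\G_{ij}=\eta\Big(\frac{|x_i-x_j|}{\eps}\Big),\qquad
\Delta_n=\I-\D^{-1/2}\G\D^{-1/2},\qquad
\An=(1+a)\I-\Delta_n ,
\]
where $\D$ is the diagonal matrix of row sums of $\G$. Let $0=\lambda_1\le\dots\le\lambda_r$ be the lowest eigenvalues of $\Delta_n$, and let $u_1,\dots,u_r$ be any corresponding orthogonal eigenvectors with $\frac1n\sum_iu_s(x_i)^2=1$. The SNN loss $\|\Y\Y^\top-\An\|_{\mathrm F}^2$ is minimized over $\R^{n\times r}$ by the matrix
\begin{equation}\label{eq:Ystar}
\Y^*_{is}=\sqrt{\frac{1+a-\lambda_s}{n}}\;u_s(x_i).
\end{equation}
One therefore looks for a network $f_\theta:\R^d\to\R^r$ whose output matrix $\Y_\theta$, with rows $f_\theta(x_i)$, is close to $\Y^*$.

The main approximation theorem of Li, Sonthalia and Garc\'ia Trillos \cite[Section 2.1]{LSG} provides one. For data on an $m$-dimensional manifold, a ReLU network with about $\delta^{-m}$ neurons reaches relative error $O(\delta+\eps^2)$. Their proof, the only one we know, starts from the almost $C^{0,1}$ convergence of eigenvectors to continuum eigenfunctions \cite[Theorem 2.6]{CGL}, adapted to the normalized Laplacian. That result combines a long coupling argument with the spectral convergence rates of \cite{CG}. The proof then passes to a Lipschitz function on the manifold and applies the approximation theorem of \cite{CJLZ}. Since the conclusion makes no reference to a continuum eigenproblem, we ask:

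\begin{tcolorbox}
\begin{enumerate}[nosep,leftmargin=*,label=Q\arabic*]
\item Can one write down a Lipschitz function within $O(\eps^2)$ of an eigenvector, and verify this from the eigenvalue equation?
\item Can one write down the network?
\end{enumerate}
\end{tcolorbox}

\parhead{Contributions} Both can be done. Apart from calculus, linear algebra and Fourier inversion, we use only Bernstein's inequality and the textbook gradient estimate for Poisson's equation.
\begin{itemize}[leftmargin=*]
\item For Q1, we smooth the eigenvector with $\phi$, the $(m+4)$-fold convolution of $\eta$ on $\R^m$. There is a kernel $h$ with $\Delta\phi=h*\eta-h$. This identity turns the eigenvalue equation into a bound on the Laplacian of the smoothed function; see Theorem \ref{thm:reg}.
\item For Q2, we take a maximum of $O(\delta^{-m})$ polyhedral cones, which a ReLU network computes exactly; see Lemma \ref{lem:net}.
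\item Together these prove the theorem of \cite{LSG}, without the logarithmic factors in the number of parameters; see Theorem \ref{thm:main}.
\end{itemize}

\subsection{Related work}\mbox{}

\parhead{Regularity on proximity graphs} The closest earlier work on Q1 is that of Calder, Garc\'ia Trillos and Lewicka \cite{CGL}. They extend graph functions to the manifold by a kernel average, obtain a nonlocal equation through a double convolution estimate, and study that equation with a reflection coupling. We borrow two of their ideas. Lemma \ref{lem:calc}(b) is a form of their double convolution estimate, and we deduce a uniform bound on eigenvectors from a Lipschitz bound as in their Corollary 2.5. Recent papers still obtain Lipschitz bounds by invoking \cite{CGL}, as in \cite{AA}, or by coupling, as in \cite[Appendix B]{BP}. Ideas from homogenization give nearly optimal $H^1$ convergence rates \cite{GLV}. Smoothing by repeated averaging is used for graph Poisson equations in \cite{BCMHY}.

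\parhead{Converse theorems in approximation theory} In Euclidean space, a function that is nearly fixed by an averaging operator is close to a function with bounded Laplacian. Statements of this kind are called strong converse inequalities \cite{DI,DR,DP}. Iterating the average and dividing Fourier transforms are standard devices in that subject; for the latter see also \cite{Shapiro}. Lemma \ref{lem:fourier} is an instance of this method. Our contribution is to apply it directly to a random sample on a curved manifold, where sampling and curvature each produce an affordable error of order $\eps^2$.

\parhead{Neural network approximation} The construction in \cite{CJLZ} uses charts, partitions of unity and approximate multiplication, and it covers higher smoothness as well. For Lipschitz functions, three known tools suffice: McShane's formula \cite{McShane}, a binary tree for the maximum \cite{ABMM}, and a linear reduction of the ambient dimension \cite{BW,SYZ}.

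\section{Spectral approximation by smoothing}

\begin{assumption}\label{ass}
The set $\M\subset\R^d$ is a smooth, compact, connected manifold without boundary, of dimension $m\ge1$. The points $x_i$ are independent samples from a smooth positive density $\rho$ on $\M$. The profile $\eta:[0,\infty)\to[0,\infty)$ is non-increasing and positive near $0$. It also \emph{decays rapidly}, meaning that $(1+t)^q\eta(t)$ is bounded for every $q$.
\end{assumption}

Constants $c,C>0$, including those implied by $O(\cdot)$, depend only on $\M,\rho,r$ and the fixed choices of $\eta$ and $a$. We write $\|\cdot\|_\X$ and $\|\cdot\|_\M$ for supremum norms, and $\|\cdot\|_{\infty,\infty}$ for the largest absolute entry of a matrix. Lipschitz constants refer to the Euclidean distance $|x-y|$. The Laplacian on $\R^m$ is $\Delta$, and $\Delta_\M=\operatorname{div}\nabla$ is the Laplace--Beltrami operator.

\subsection{Approximation of eigenvectors by ReLU networks}

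The class $\F(r,\kappa,L,p,N)$ consists of the ReLU networks with $r$ outputs, depth $L$, width $p$, and at most $N$ nonzero parameters, each bounded by $\kappa$; see Appendix \ref{app:prelim}.

\begin{theorem}[Spectral approximation with neural networks]\label{thm:main}
Fix $r\in\mathbb N$, let Assumption \ref{ass} hold, and let $\eps\le c$. The following holds with probability at least
\begin{equation}\label{eq:prob}
1-C\eps^{-6m}\exp(-cn\eps^{m+4}).
\end{equation}
For every $\delta\in(0,1)$ there is a network $f_\theta\in\F(r,\kappa,L,p,N)$ with
\begin{enumerate}
\item $\sqrt n\,\|\Y_\theta-\Y^*\|_{\infty,\infty}\le C(\delta+\eps^2)$ and $\|\Y_\theta-\Y^*\|_{\mathrm F}\le C\sqrt r\,(\delta+\eps^2)$;
\item $L\le C\log(2/\delta)$ and $p\le C\delta^{-m}$;
\item $N\le Cr(\delta^{-m}+d)$ and $\kappa\le Cn^{-1/(2L)}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Since $d\ge m+1\ge2$, these bounds imply the ones in \cite{LSG}, which are $L\le C(\log\frac1\delta+\log d)$, $p\le C(\delta^{-m}+d)$ and $N\le Cr(\delta^{-m}\log\frac1\delta+d\log\frac1\delta+d\log d)$. The error, the probability and the bound on $\kappa$ are the same.
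\end{remark}

\begin{remark}
In \cite{LSG}, the decay of $\eta$ and the smallness of $\eps$ are left implicit. They enter through \cite{CGL}, which requires small $\eps$ and a profile supported in $[0,1]$ and Lipschitz there. Assumption \ref{ass} covers all such profiles, and also the Gaussian.

Some such restriction is necessary. If all entries of $\G$ are equal, one may take $u_2=\sqrt{n/2}\,(1,-1,0,\dots,0)$. For $\delta=\frac12$, however, the size bounds force $\sqrt n f_\theta$ to be Lipschitz uniformly in $n$.
\end{remark}

\subsection{Regularity of graph functions}

Theorem \ref{thm:main} follows from an estimate for arbitrary functions on the data.

\begin{theorem}[Lipschitz extension up to order $\eps^2$]\label{thm:reg}
Let Assumption \ref{ass} hold and let $\eps\le c$. With probability at least \eqref{eq:prob}, for every $u:\X\to\R$ there is $\tilde u:\M\to\R$ such that
\[
\|\tilde u-u\|_\X\le CK\eps^2,\qquad \|\tilde u\|_\M+\Lip(\tilde u)\le CK,
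\]
where $K=\|u\|_\X+\eps^{-2}\|\Delta_nu\|_\X$.
\end{theorem}

The extension is explicit. We identify a radial function on $\R^m$ with its profile, and we normalize $\int_{\R^m}\eta=1$, which does not change $\Delta_n$. For a radial function $k$ and $x\in\M$, define
\begin{equation}\label{eq:S}
S_kv(x)=\int k\Big(\frac{|x-y|}{\eps}\Big)v(y)\,d\mu(y),\qquad
\mu=\frac1{n\eps^m}\sum_{j=1}^n\frac{\delta_{x_j}}{\rho(x_j)}.
\end{equation}
Then $\tilde u=\rho^{-1/2}S_\phi v$, where $v=\rho^{1/2}u$.

In outline, writing $\approx$ for equality up to $O(K\eps^2)$, the proof is as follows. We have $S_\eta v\approx v$ on $\X$, and the operators $S_k$ compose like convolutions. Hence $S_\phi v\approx v$ on $\X$, while on $\M$
\[
\eps^2\Delta_\M S_\phi v\approx S_{\Delta\phi}v=S_{h*\eta-h}v\approx S_h(S_\eta v-v)\approx0 .
\]
Appendix \ref{app:aux} supplies the lemmas, and Appendix \ref{app:proofs} proves both theorems.

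\section{Conclusions}

Representing graph Laplacian eigenvectors by small networks requires no knowledge of their continuum limit. The only spectral information we use is the test function bound $\lambda_r\le C\eps^2$. The only probabilistic information is that the sample measures balls and their pairwise intersections accurately. We have not revisited the other results of \cite{LSG}, which concern continuum eigenfunctions, minimizers of the SNN loss, and the optimization landscape.

\appendix

\section{ReLU networks and classical tools}\label{app:prelim}

As in \cite{LSG}, a member of $\F(r,\kappa,L,p,N)$ is a map from $\R^d$ to $\R^r$ of the form
\[
x\mapsto \W_L\ReLU\big(\cdots\ReLU(\W_1x+\bb_1)\cdots\big)+\bb_L ,
\]
with hidden layers of width $p$. Among all entries of the $\W_l$ and $\bb_l$, at most $N$ are nonzero and none exceeds $\kappa$ in absolute value. Narrower layers can be padded with zeros.

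We use three standard facts.

\parhead{Local graphs} By compactness there is $r_0>0$ such that, for each $x\in\M$, the points of $\M$ within distance $r_0$ of $x$ are covered by a chart
\[
\Phi_x(w)=x+w+F_x(w),\qquad w\in T_x\M,\quad |w|\le r_0.
\]
Here $F_x(w)\perp T_x\M$, $F_x(0)=0$ and $\|DF_x(w)\|\le C|w|$. On $\{|w|\le b\}$, the chart multiplies distances and volumes by factors in $[1,1+Cb^2]$. We take $r_0$ so small that these factors are at most $2$. It follows that balls of radius $b$ in $\M$ have volume at most $Cb^m$, and that $\M$ has a $b$-net of at most $Cb^{-m}$ points for $b\le1$. Also, for $x,y\in\M$, the component of $x-y$ normal to $T_x\M$ is $O(|x-y|^2)$.

\parhead{Bernstein's inequality} If $Z$ is a sum of independent random variables with values in $[0,A]$, then for $t>0$
\[
\mathbb P(|Z-\mathbb EZ|>t)\le2\exp\Big(-\frac{t^2}{2A(\mathbb EZ+t)}\Big).
\]

\parhead{Gradient estimate} For $g\in C^2(\M)$,
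\begin{equation}\label{eq:grad}
\Lip(g)\le C\big(\|g\|_\M+\|\Delta_\M g\|_\M\big).
\end{equation}
This is the interior $W^{2,q}$ estimate \cite[Theorem 9.11]{GT} with $q>m$, followed by Sobolev embedding, in finitely many charts.

\section{Auxiliary results}\label{app:aux}

\subsection{Sampling intersections of balls}

Write $B_s(x)$ for the set of points of $\M$ within Euclidean distance $\eps s$ of $x$. Each ball may be open or closed. Let $V(s,t,\tau)$ be the volume of the intersection of two balls in $\R^m$ with radii $s,t$ and centers $\tau$ apart, and let $\omega_m$ be the volume of the unit ball. Comparison with annuli shows that $V$ is $CR^{m-1}$-Lipschitz where $s,t\le R$. Slicing along lines parallel to the line of centers shows that $V$ is non-increasing in $\tau$.

\begin{lemma}\label{lem:balls}
Let $\eps\le1$. With probability at least \eqref{eq:prob}, for all $x,y\in\M$ and $s,t\ge0$,
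\begin{align}
\mu\big(B_s(x)\cap B_t(y)\big)&=V\big(s,t,|x-y|/\eps\big)+O\big(\eps^2(1+s+t)^{m+2}\big),\label{eq:lens}\\
\int_{B_s(x)}\rho\,d\mu&=\rho(x)\,\omega_ms^m+O\big(\eps^2(1+s)^{m+2}\big).\label{eq:ball}
\end{align}
\end{lemma}

\begin{proof}
Put $R=1+s+t$. When treating \eqref{eq:ball}, take $y=x$ and $t=s$.

\emph{Means.} We first prove both formulas with $\mu$ replaced by $\mathbb E\mu=\eps^{-m}\vol$. The left sides and the main terms are then $O(R^m)$, which settles the case $\eps R>r_0$. They vanish if $|x-y|>\eps R$. In the remaining case, $y=\Phi_x(w)$ with $|w|\le|x-y|\le\gamma|w|$, where $\gamma=1+C\eps^2R^2$.

The preimage of $B_s(x)\cap B_t(y)$ under $\Phi_x$ lies in the intersection of the closed flat balls with centers $0,w$ and radii $\eps s,\eps t$. It contains the intersection of the open ones with radii $\eps s/\gamma,\eps t/\gamma$. Thus the arguments of $V$ change by $O(\eps^2R^3)$, and the Jacobian lies in $[1,\gamma]$. This gives \eqref{eq:lens}. For \eqref{eq:ball}, also expand $\rho\circ\Phi_x$ at $0$. The linear term integrates to zero over centered balls, and the remainder is $O(\eps^2R^2)$.

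\emph{Fluctuations.} Fix $x,y,s,t$. After multiplication by $n\eps^m$, each left side is a sum of independent variables in $[0,C]$, with total mean $O(n\eps^mR^m)$. By Bernstein's inequality, each left side is within $\eps^2R^m$ of its mean except with probability $2\exp(-cn\eps^{m+4})$.

\emph{Uniformity.} Require this for all centers in an $\eps^3$-net and all $s,t\in\eps^2\mathbb Z_{\ge0}$. Since $B_s(x)=\M$ for $s\ge C/\eps$, only $C\eps^{-6m-6}$ conditions are needed. An arbitrary $B_s(x)$ lies between two of these balls, centered at the nearest net point, whose parameters are within $3\eps^2$ of $s$. (A negative radius gives the empty set, of volume zero.) The main terms change by $O(\eps^2R^m)$, so both formulas hold everywhere.

The failure probability $P$ is at most $C\eps^{-6m-6}\exp(-cn\eps^{m+4})$. Since $P\le\sqrt P$ and $3m+3\le6m$, we obtain \eqref{eq:prob}.
\end{proof}

From now on we work on this event, and all arguments are deterministic. Taking $s=b/\eps$ in \eqref{eq:ball} shows that, for some constant $b_0>0$,
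\begin{equation}\label{eq:count}
\#\{i:|x_i-x|\le b\}\ge cnb^m\qquad\text{for } x\in\M,\ \eps\le b\le b_0 .
\end{equation}

\subsection{The smoothing operators}

A \emph{monotone kernel} is a radial function on $\R^m$ whose profile is non-negative, non-increasing and rapidly decaying. A \emph{kernel} is a difference of two monotone kernels. A monotone kernel is a superposition of indicators of balls:
\begin{equation}\label{eq:cake}
k=\int_0^{k(0)}\mathbf 1_{\{k>\ell\}}\,d\ell .
\end{equation}
By rapid decay, every positive power of the radius of $\{k>\ell\}$ is integrable in $\ell$. Since $V$ is non-increasing in $\tau$, convolutions of monotone kernels are monotone kernels.

\begin{lemma}\label{lem:calc}
Let $k,l$ be rapidly decaying radial functions and let $v:\X\to\R$. The following hold uniformly on $\M$, with constants that also depend on $k$ and $l$.
\begin{enumerate}[label=\textup{(\alph*)}]
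\item $|S_kv|\le C\|v\|_\X$, and $S_\eta\rho=\rho+O(\eps^2)$.
\item If $k$ and $l$ are kernels, then $S_kS_lv=S_{k*l}v+O(\eps^2\|v\|_\X)$.
\item If $k\in C^2(\R^m)$ and its first two derivatives decay rapidly, then $S_kv\in C^2(\M)$ and $\eps^2\Delta_\M S_kv=S_{\Delta k}v+O(\eps^2\|v\|_\X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:ball}, $\mu(B_s(x))\le C(1+s)^{m+2}$. For the first claim, bound $|k(t)|$ by the monotone kernel $\sup_{t'\ge t}|k(t')|$ and apply \eqref{eq:cake}. For the second, integrate \eqref{eq:ball} over the level sets of $\eta$.

(b) If $k$ and $l$ are indicators of balls of radii $s$ and $t$, then
\[
S_kS_lv(x)-S_{k*l}v(x)=\int\Big[\mu\big(B_s(x)\cap B_t(y)\big)-V\big(s,t,|x-y|/\eps\big)\Big]v(y)\,d\mu(y).
\]
The bracket vanishes unless $|x-y|\le\eps(s+t)$. By \eqref{eq:lens}, the integral is therefore $O(\eps^2(1+s+t)^{2m+4}\|v\|_\X)$. The general case follows from \eqref{eq:cake} and bilinearity.

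(c) The profile of $k$ extends to an even $C^2$ function, so $k(|x-y|/\eps)$ is $C^2$ in $x$. Fix $y\in\M$ and let $\tau(x)=|x-y|$. The gradient of $\tau^2/2$ on $\M$ is the tangential part of $x-y$. Its Laplacian is $m+\langle H,x-y\rangle$, where the mean curvature vector $H=\Delta_\M x$ is normal to $\M$. The normal part of $x-y$ is $O(\tau^2)$, so for $x\ne y$
\[
|\nabla\tau|^2=1+O(\tau^2),\qquad \tau\Delta_\M\tau=m-1+O(\tau^2).
\]
With $t=\tau/\eps$, the chain rule gives
\begin{align*}
\eps^2\Delta_\M\big[k(\tau/\eps)\big]&=k''(t)|\nabla\tau|^2+\frac{k'(t)}t\,\tau\Delta_\M\tau\\
&=(\Delta k)(t)+O\big(\eps^2(t^2|k''(t)|+t|k'(t)|)\big).
\end{align*}
The final estimate extends to $x=y$ by continuity. Integrate it against $v(y)\,d\mu(y)$ and bound the error by (a).
\end{proof}

\subsection{A convolution identity}

\begin{lemma}\label{lem:fourier}
Let $\phi=\eta^{*(m+4)}$. Then $\phi\in C^2(\R^m)$, its first two derivatives decay rapidly, and there is a kernel $h$ such that
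\[
\Delta\phi=h*\eta-h .
\]
\end{lemma}

\begin{proof}
The Fourier transform $\hat\eta(\xi)=\int\eta(z)e^{-iz\cdot\xi}dz$ is smooth, real and radial. It satisfies $\hat\eta(0)=1$, and $\hat\eta<1$ elsewhere. One integration by parts bounds $\int_{|z|<s}z^\alpha e^{-iz\cdot\xi}dz$ by $C_\alpha(1+s)^{m+|\alpha|}/(1+|\xi|)$. By \eqref{eq:cake}, $\hat\eta$ and each of its derivatives are therefore $O((1+|\xi|)^{-1})$. Define
\[
\hat h(\xi)=\frac{|\xi|^2}{1-\hat\eta(\xi)}\;\hat\eta(\xi)^{m+4}.
\]
This function is smooth at the origin. Indeed, integrating the radial Laplacian twice gives
\[
\frac{1-\hat\eta(\xi)}{|\xi|^2}=-\int_0^1\!\!\int_0^1 s\,t^{m-1}(\Delta\hat\eta)(st\xi)\,dt\,ds ,
\]
and the right side is smooth and equals $\frac1{2m}\int|z|^2\eta>0$ at $\xi=0$.

For $|\xi|\ge1$, the denominator $1-\hat\eta$ is bounded below. Hence $\hat h$ and each of its derivatives are $O((1+|\xi|)^{-m-2})$. Likewise, $\hat\phi=\hat\eta^{m+4}$ and each of its derivatives are $O((1+|\xi|)^{-m-4})$. By Fourier inversion, $h\in C^1$ and $\phi\in C^2$, and both decay rapidly together with their derivatives up to these orders.

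The identity follows from $\hat h\,(\hat\eta-1)=-|\xi|^2\hat\phi$. Finally, $h$ is real and radial, and $h(t)=\int_t^\infty(h')_--\int_t^\infty(h')_+$ shows that it is a kernel.
\end{proof}

\subsection{Networks for Lipschitz functions}

\begin{lemma}\label{lem:net}
Let $F:\M\to\R$ satisfy $\|F\|_\M+\Lip(F)\le K$, and let $\delta\in(0,1)$. There is $f\in\F(1,\kappa,L,p,N)$ with $\|f-F\|_\M\le CK\delta$ and
\[
L\le C\log(2/\delta),\qquad p\le C\delta^{-m},\qquad N\le C(\delta^{-m}+d),\qquad \kappa\le C(1+K).
\]
The depth $L$ does not depend on $F$.
\end{lemma}

\begin{proof}
We first reduce the dimension, so that $d$ enters $N$ only additively. Put $b=r_0/5$, and let $E\subset\R^d$ be spanned by the points of a $b$-net of $\M$ and the tangent spaces at those points. Then $q=\dim E\le Cb^{-m}$. Let the rows of $P\in\R^{q\times d}$ be an orthonormal basis of $E$. We claim that
\[
|P(x-y)|\ge\tfrac12|x-y|\qquad\text{for }x,y\in\M .
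\]
If $|x-y|\ge4b$, this holds because $x$ and $y$ are within $b$ of $E$. Otherwise both lie in the chart $\Phi_z$ of one net point $z$, and projection onto $T_z\M\subset E$ already retains half of their distance.

Let $Z$ be a $\delta$-net of $\M$, with points repeated so that $|Z|\le C\delta^{-m}$ is a power of two. Set
\[
f(x)=\max_{z\in Z}\big\{F(z)-2K\|P(x-z)\|_1\big\}.
\]
For $x\in\M$, the claim shows that every term is at most $F(x)$. The term of the nearest $z$ is at least $F(x)-(1+2\sqrt q)K\delta$. This proves the error bound.

To compute $f$, let the first hidden layer hold $\ReLU(\pm Px)$, which takes $2qd$ weights. Let the second hold $\ReLU(\pm P(x-z))$ for all $z\in Z$. Each term in the maximum is an affine function of $2q$ of these neurons. The identity
\[
\max(\alpha,\beta)=\ReLU(\alpha-\beta)+\ReLU(\beta)-\ReLU(-\beta)
\]
halves the number of terms with each further layer. Thus $L=\log_2|Z|+3$, and there are $O(|Z|)$ neurons in total. Beyond the first layer each neuron has $O(1)$ inputs, and all parameters are $O(1+K)$.
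\end{proof}

\section{Proofs of Theorems \ref{thm:reg} and \ref{thm:main}}\label{app:proofs}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Let $v=\rho^{1/2}u$. By Lemma \ref{lem:calc}(a),
\begin{equation}\label{eq:deg}
\D_{ii}=n\eps^mS_\eta\rho(x_i)=n\eps^m\rho(x_i)\big(1+O(\eps^2)\big).
\end{equation}
Substituting this in the definition of $\Delta_n$ gives
\[
\rho(x_i)^{1/2}(u-\Delta_nu)(x_i)=\sum_j\frac{\G_{ij}\,v(x_j)}{n\eps^m\rho(x_j)}\big(1+O(\eps^2)\big)=S_\eta v(x_i)+O(\eps^2\|v\|_\X).
\]
Hence $\|S_\eta v-v\|_\X\le CK\eps^2$. By Lemma \ref{lem:calc}(a) and (b), each fixed kernel $k$ satisfies
\begin{equation}\label{eq:key}
S_{k*\eta}v-S_kv=S_k(S_\eta v-v)+O(K\eps^2)=O(K\eps^2)\qquad\text{on }\M .
\end{equation}

Let $g=S_\phi v$, so that $\|g\|_\M\le CK$. Summing \eqref{eq:key} over $k=\eta,\eta^{*2},\dots,\eta^{*(m+3)}$ gives $g=S_\eta v+O(K\eps^2)$. Therefore $\|g-v\|_\X\le CK\eps^2$.

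Next, Lemma \ref{lem:calc}(c), Lemma \ref{lem:fourier}, and \eqref{eq:key} with $k=h$ give
\[
\eps^2\Delta_\M g=S_{h*\eta}v-S_hv+O(K\eps^2)=O(K\eps^2)\qquad\text{on }\M .
\]
By \eqref{eq:grad}, $\Lip(g)\le CK$. Since $\rho$ is smooth and positive, $\tilde u=\rho^{-1/2}g$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: $\lambda_r\le C\eps^2$.} Fix distinct points $z_1,\dots,z_r\in\M$, and a constant $b\le b_0$ such that their mutual distances are at least $3b$. We may assume $\eps\le b$. Consider
\[
\psi(x)=\sum_{s=1}^r\alpha_s\,(2b-|x-z_s|)_+,\qquad\max_s|\alpha_s|=1 .
\]
This function is $r$-Lipschitz, and $|\psi|\ge b$ on some ball of radius $b$. Let $w=\D^{1/2}\psi|_\X$. By \eqref{eq:count} and \eqref{eq:deg}, $|w|^2\ge cn^2\eps^m$. By Lemma \ref{lem:calc}(a) with $k(t)=t^2\eta(t)$,
\[
w^\top\Delta_nw=\frac12\sum_{i,j}\G_{ij}\big(\psi(x_i)-\psi(x_j)\big)^2\le r^2\sum_{i,j}\G_{ij}|x_i-x_j|^2\le Cn^2\eps^{m+2}.
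\]
The Rayleigh quotient is thus at most $C\eps^2$ on an $r$-dimensional subspace, and the min-max principle gives the claim.

\emph{Step 2: $\|u_s\|_\X\le C$ for $s\le r$.} Put $M=\|u_s\|_\X$. By Step 1, Theorem \ref{thm:reg} applies to $u_s$ with $K\le CM$, so
\[
|u_s(x_i)-u_s(x_j)|\le CM\big(|x_i-x_j|+\eps^2\big).
\]
For $\eps\le c$, it follows that $|u_s|\ge M/2$ at all data points in a ball of constant radius around a maximizer of $|u_s|$. By \eqref{eq:count}, $1=\frac1n\sum_iu_s(x_i)^2\ge cM^2$.

\emph{Step 3: the network.} Theorem \ref{thm:reg} now applies to each $u_s$ with $K\le C$. Apply Lemma \ref{lem:net} to the functions $\sqrt{1+a-\lambda_s}\;\tilde u_s$, and run the $r$ resulting networks in parallel. This yields a network $f$ with the stated $L,p,N$ and with parameters bounded by $C$. By \eqref{eq:Ystar}, its coordinates satisfy
\[
|f^s(x_i)-\sqrt n\,\Y^*_{is}|\le C(\delta+\eps^2).
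\]
Finally, let $\beta=n^{-1/(2L)}\le1$, and replace each $\W_l$ by $\beta\W_l$ and each $\bb_l$ by $\beta^l\bb_l$. By positive homogeneity of $\ReLU$, the new network is $f_\theta=\beta^Lf=f/\sqrt n$, and its parameters are bounded by $C\beta$. This proves the entrywise estimate and the bound on $\kappa$. The Frobenius estimate follows from $\|\cdot\|_{\mathrm F}\le\sqrt{nr}\,\|\cdot\|_{\infty,\infty}$.
\end{proof}

\end{document}
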